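# Tower-type iteration lower bounds for the fixed point algorithm with extrapolation for Schatten p-quasi-norm regularized matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the fixed point algorithm with extrapolation (FPe), run with exact singular value decompositions, can take to approach its limit on Schatten p-quasi-norm ($0<p<1$) regularized matrix completion. Fix $p$, a step size, and a bound smaller than one on the extrapolation coefficients. First, we construct $N\times N$ problems, with observed entries 0 and 1 and a suitable regularization parameter, on which FPe started from the all-ones matrix converges R-linearly to a strict local minimizer with Kurdyka-Łojasiewicz (KŁ) exponent $1/2$. Nevertheless, its relative error stays above a positive constant for a number of iterations that is a tower of exponentials of height $\Omega(N)$. Secondly, for another choice of parameters the limit is a global minimizer, and the objective gap stays above a positive constant for a tower of height $\Omega(N^{1-p})$. Up to a logarithmic factor in the height, this also holds with high probability for a random symmetric rank-one start. Thirdly, we prove a tower bound for gradient descent with a small constant step on a quartic polynomial without spurious local minimizers. Finally, we show that on other completion problems the KŁ exponent at an isolated global minimizer is at least $1-2^{-N/3}$.

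**Keywords.** Matrix completion, Schatten p-quasi-norm, fixed point algorithm with extrapolation, Kurdyka-Łojasiewicz exponent, non-elementary lower bound

**AMS subject classification.** 90C26, 90C60, 65K05

## 1 Introduction

Recovering a low-rank matrix from some of its entries is a basic task in imaging, control and machine learning. A widely used nonconvex model is

$$\min_{X\in\mathbb R^{N\times N}} f_\lambda(X):=\theta(X)+\lambda\|X\|_p^p,\qquad \theta(X):=\tfrac12\|P_\Omega(X-M)\|_F^2, \tag{1.1}$$

where $0<p<1$, $\|X\|_p^p=\sum_i\sigma_i(X)^p$, and $P_\Omega$ sets the entries outside the observed set $\Omega$ to zero.

Fixed point continuation was developed for the nuclear norm in [11] and carried over to (1.1) in [13]. Zhang and Peng [18] added extrapolation. They proved that the rank of the iterates is eventually constant and, under the KŁ property, that the whole sequence converges. Following [1], they obtained an R-linear rate when the KŁ exponent is $\vartheta\le1/2$, and the rate $k^{-(1-\vartheta)/(2\vartheta-1)}$ otherwise. Convergence results for other Schatten-p algorithms appear in [15, 17], and the exponent $1/2$ is verified for a factorized model under additional conditions in [4]. For the vector $\ell_p$ least squares problem, every local minimizer has quadratic growth [7].

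The rates in [18] hold for sufficiently large $k$, with unspecified constants and an assumed exponent. Two questions therefore remain. How many iterations can pass before the rate takes effect? How large can the exponent be?

One might expect singly exponential answers. For polynomials of fixed degree, both $1/(1-\vartheta)$ [5] and the cost of global minimization [2] are at most exponential in the dimension. The closest lower bounds for descent methods that we know are those of Du et al. [6], who obtained exponential time from a chain of strict saddle points, and Li et al. [10], whose bound for softmax policy gradient is doubly exponential in the effective horizon.

Our main purpose is to show that no fixed number of exponentials suffices. Write

$$\operatorname{Tow}(0)=0,\qquad \operatorname{Tow}(i+1)=\exp(\operatorname{Tow}(i)).$$

Already $\operatorname{Tow}(5)>10^{10^6}$. The contributions are the following.

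(i) We construct partially observed identity matrices on which FPe with exact SVDs, a suitable $\lambda$ and the all-ones start converges R-linearly, but has constant relative error for $\operatorname{Tow}(\Omega(N))$ iterations. Any fixed step size and any extrapolation coefficients bounded away from one are allowed (Theorem 3.5 and Corollary 3.6).

(ii) A tower bound on the objective gap also holds when the limit is a global minimizer, and with high probability for a random symmetric rank-one start (Corollary 3.6).

(iii) The same phenomenon occurs for small-step gradient descent on a quartic polynomial whose local minimizers are all global (Theorem 3.8).

(iv) The KŁ exponent of (1.1) at an isolated global minimizer of rank three can be at least $1-2^{-N/3}$. Hence the quadratic growth theorem of [7] fails for matrices (Theorem 4.1).

Several ingredients are borrowed. Chaining saddle points is the idea of [6]. Our objective is a version of the Motzkin-Straus program [12], whose degenerate solutions and replicator dynamics are studied in [3]. Independent sets were used to build difficult completion problems in [16]. Exponentially flat passage near a degenerate equilibrium is classical in planar dynamics [8], and repeated squaring is the standard source of large Łojasiewicz exponents [9]. The new point is a chain of exactly degenerate saddle points in which each waiting time is exponential in the preceding one, and whose degeneracy survives thresholding and extrapolation.

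Section 2 collects preliminaries. Section 3 proves the tower bounds, Section 4 treats the KŁ exponent, and Section 5 concludes.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\partial$ for the limiting subdifferential [14]. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

**Lemma 2.1** ([13]; see [18, Lemmas 2.2 and 2.4]) *For $\tau>0$ put $\sigma_\tau=[2\tau(1-p)]^{1/(2-p)}$ and $t_\tau=\frac{2-p}{2(1-p)}\sigma_\tau$. The elements of*
$$H_\tau(G):=\operatorname{Arg}\min_X\ \tau\|X\|_p^p+\tfrac12\|X-G\|_F^2$$
*are obtained from SVDs of $G$ as follows. A singular value $t<t_\tau$ becomes $0$, a singular value $t=t_\tau$ becomes $0$ or $\sigma_\tau$, and a singular value $t>t_\tau$ becomes the solution $h>\sigma_\tau$ of $h+\tau ph^{p-1}=t$. In the last case $t-h\le t_\tau$.*

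**Definition 2.2** *A continuous function $f$ has KŁ exponent $\vartheta\in[0,1)$ at $X^*$ if, for some $c>0$,*
$$\operatorname{dist}(0,\partial f(X))\ge c\,(f(X)-f(X^*))^\vartheta$$
*for all $X$ near $X^*$ with $f(X)>f(X^*)$.*

We need two lemmas on scalar recursions.

**Lemma 2.3** *Let $z_k>0$ satisfy*
$$z_{k+1}=z_k\exp\big(\eta_k(\gamma_k-z_k-L_k)\big),\qquad 0\le k<T, \tag{2.1}$$
*where $\gamma_k\in[\frac25,\frac65]$, $L_k\ge0$, $0<\eta_k\le\frac12$ and $\eta_kz_k\le\frac12$. Then the following hold for $k\le T$.*

(i) $z_k\le\max\{z_0,\frac65\}$ *and* $z_k\le\frac65+(\sum_{t<k}\eta_t)^{-1}$.

(ii) $z_k\ge\min\{z_0,\frac15\}\exp(-\sum_{t<k}\eta_tL_t)$.

(iii) *If $T=\infty$, $\inf\eta_k>0$ and $L_k\to0$, then $z_k\ge\frac15$ for all large $k$.*

*Proof* (i) The inequality $e^u\ge1+u$ gives
$$\tfrac56-z_{k+1}^{-1}\le(1-\tfrac65\eta_k)(\tfrac56-z_k^{-1}).$$
This proves the first bound. It also gives $z_k^{-1}\ge\frac56(1-e^{-u})$ with $u=\frac65\sum_{t<k}\eta_t$. Now use $(1-e^{-u})^{-1}\le1+1/u$.

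(ii) If $z_k\le\frac25$, then $z_{k+1}\ge z_ke^{-\eta_kL_k}$. Otherwise $z_{k+1}\ge\frac25e^{-1/2}e^{-\eta_kL_k}$. The claim follows by induction.

(iii) Once $L_k\le\frac1{20}$, a term $z_k\le\frac14$ is multiplied by at least $e^{\eta_k/10}$. By the estimates in (ii), a term $z_k>\frac14$ is followed by a term at least $\frac15$. □

For a sequence $\beta_k\in[0,\bar\beta]$ with $\bar\beta<1$, put
$$W_k=1+\beta_{k+1}+\beta_{k+1}\beta_{k+2}+\cdots\in[1,(1-\bar\beta)^{-1}].$$
Given real numbers $q_k$, let $D_k=q_k-q_{k-1}$ and $\hat q_k=q_k+\beta_kW_kD_k$. Since $W_k=1+\beta_{k+1}W_{k+1}$,
$$\hat q_{k+1}-\hat q_k=W_k(D_{k+1}-\beta_kD_k). \tag{2.2}$$

**Lemma 2.4** *For $C\ge1$ there is $\epsilon=\epsilon(\bar\beta,C)>0$ with the following property. Suppose $0<\eta\le\epsilon$ and, for all large $k$, $\gamma_k\in[\eta/C,C\eta]$ and*
$$|D_{k+1}-\beta_kD_k+\gamma_kq_k|\le\epsilon(|D_k|+|D_{k+1}|)+\xi_k.$$
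*If $\xi_k\to0$, then $q_k\to0$. If $\xi_k=O(e^{-c\eta k})$, then $q_k=O(e^{-c'\eta k})$ with $c'=c'(c,C)>0$.*

*Proof* By the hypothesis and (2.2), there is $C_1=C_1(\bar\beta,C)\ge1$ such that, for small $\epsilon$,
$$\begin{aligned}|D_{k+1}|&\le(\bar\beta+C_1\epsilon)|D_k|+C_1\eta|\hat q_k|+C_1\xi_k,\\ |\hat q_{k+1}|&\le(1-\eta/C+C_1\epsilon\eta)|\hat q_k|+C_1\epsilon|D_k|+C_1\xi_k.\end{aligned}$$
Put $E_k=|\hat q_k|+|D_k|/(4CC_1)$. For small $\epsilon$ we get $E_{k+1}\le(1-\frac{\eta}{2C})E_k+2C_1\xi_k$. Both claims follow because $|q_k|=O(E_k)$. □

## 3 FPe algorithm for problem (1.1) and its iteration lower bound

We first describe the algorithm and the problems. We then prove a tower bound for sequences satisfying three inequalities, and verify these inequalities for FPe and for gradient descent.

### 3.1 Scheme of FPe algorithm and construction of the problems

Fix $p\in(0,1)$, $\mu>0$ and $\bar\beta\in[0,1)$. The convergence theory of [18] uses $\mu<1$ and $\beta_k\le1/2$, so its parameters are included.

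**Algorithm 1** (FPe, with optional continuation)

Choose $\beta_k\in[0,\bar\beta]$ and $\lambda_k>0$, with $\lambda_k=\lambda$ for all large $k$. Take $X^{-1}=X^0$. For $k=0,1,\dots$:

- Step 1. $Y^k=X^k+\beta_k(X^k-X^{k-1})$.
- Step 2. $G^k=Y^k-\mu P_\Omega(Y^k-M)$.
- Step 3. $X^{k+1}\in H_{\lambda_k\mu}(G^k)$.

Given $n\ge1$ and $K\ge4$, form a graph on $\{1,\dots,N\}$ as follows. Take disjoint cliques $A_1,\dots,A_n$ of size $K$, and put $A_0=\varnothing$. For each $i$, add two nonadjacent *twin* vertices $v_i,v_i'$ and join both to all of $A_{i-1}\cup A_i$. The remaining vertices are isolated. Let $S$ be the set of twins and isolated vertices. It is an independent set. Define
$$M=I_N,\qquad \Omega=\{(j,l): j=l\text{ or }j\text{ is adjacent to }l\}.$$

In Sections 3.1–3.4, the constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $p,\mu,\bar\beta$, unless stated otherwise. For a sufficiently large $C_0=C_0(p,\mu,\bar\beta)$, on which these constants do not depend, we impose the **conditions**
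$$N\ge C_0nK^2,\qquad C_0K^2\le\lambda_k\le N^{1-p}/C_0\quad\text{for all }k. \tag{3.1}$$
In particular, at least $9N/10$ vertices are isolated.

A start $X^0=x^0(x^0)^\top$ is called *admissible* if
$$0<|x_j^0|\le1\ \text{ for all }j,\qquad \sum_{j\in A_i}(x_j^0)^2\ge K/4\ \text{ for }1\le i\le n, \tag{3.2}$$
and at least $N/3$ isolated vertices have $|x_j^0|\ge1/2$. The all-ones matrix is admissible. Conjugation by a diagonal sign matrix preserves $f_\lambda$ and commutes with Algorithm 1. We therefore assume $x^0>0$; in general, the limit $X^*$ below is conjugated by the signs of $x^0$.

For $y\in\mathbb R^N_+$, define the masses
$$a_i=\sum_{j\in A_i}y_j,\qquad b_i=y_{v_i},\qquad b_i'=y_{v_i'},$$
with $a_0=b_{n+1}=b'_{n+1}=0$. If $y_j=x_j^2$, then
$$\theta(xx^\top)=Q(y):=\tfrac12\sum_j(y_j-1)^2+\sum_{\text{edges }\{j,l\}}y_jy_l.$$

**Lemma 3.1** *Suppose $a_{i-1}=0$ and $0<t\le a_i$. Removing total mass $t$ from $A_i$ and adding $t/2$ to each of $v_i,v_i'$ decreases $Q$ by at least $t^2/4$.*

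*Proof* The linear part of $Q$ does not change. The affected quadratic terms are
$$\tfrac12(a_i^2+b_i^2+b_i'^2)+a_i(b_i+b_i'+b_{i+1}+b_{i+1}').$$
They decrease by $t^2/4+t(b_i+b_i')/2+t(b_{i+1}+b_{i+1}')$. □

Let $\phi(z)=\frac12(z-1)^2+\lambda|S|^{p-1}z^p$ for $z\ge0$. Since $\phi(1)=O(1/C_0)$, every global minimizer of $\phi$ is close to $1$, where $\phi$ is strictly convex. So the minimizer $y^*$ is unique and $y^*\in[0.9,1)$. Put
$$s^*=|S|y^*,\qquad g^*=1-y^*=\lambda p(s^*)^{p-1},\qquad x^*=\sqrt{y^*}\,\mathbf 1_S,\qquad X^*=x^*(x^*)^\top.$$

**Proposition 3.2** *Under (3.1), the following statements hold.*

(i) *If $X=uv^\top$ and $y_j=|u_jv_j|$, then $f_\lambda(X)\ge f_\lambda(X^*)+\frac14\sum_ia_i^2$.*

(ii) *$X^*$ is a strict local minimizer of $f_\lambda$, with KŁ exponent $1/2$.*

(iii) *If $\lambda\ge nK/(1-p)$, then $X^*$ is a global minimizer.*

*Proof* (i) We have $u_j^2v_l^2+u_l^2v_j^2\ge2y_jy_l$ and $\|u\|\|v\|\ge\sum y_j$. Hence $f_\lambda(X)\ge Q(y)+\lambda(\sum y_j)^p$. Empty $A_1,\dots,A_n$ in this order using Lemma 3.1. This preserves $\sum y_j$ and lowers $Q$ by at least $\frac14\sum a_i^2$. The resulting vector is supported on $S$. By Jensen's inequality for the quadratic part, its value is at least $nK/2+|S|\phi(y^*)=f_\lambda(X^*)$.

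(ii) When $\|u\|=\|v\|$, the value $f_\lambda(uv^\top)$ equals
$$\theta(uv^\top)+\lambda\big((\|u\|^2+\|v\|^2)/2\big)^p.$$
Substitute $u=x^*+\xi+\zeta$ and $v=x^*+\xi-\zeta$ in this smooth function. Its linear part vanishes. Every $j\notin S$ has at least two neighbors in $S$, so its quadratic part is at least
$$\sum_{j\in S}\big(2(y^*-g^*)\xi_j^2+2g^*\zeta_j^2\big)+(2y^*-1)\sum_{j\notin S}(\xi_j^2+\zeta_j^2).$$
Thus $X^*$ is a nondegenerate minimizer on the manifold of rank-one matrices. The tangential part of a Fréchet subgradient is the gradient on that manifold. This gives the KŁ inequality with exponent $1/2$ for Fréchet subgradients at nearby rank-one points.

Now let $X$ be near $X^*$ with rank at least two, and let $X_1$ be its best rank-one approximation. Then $f_\lambda(X)>f_\lambda(X_1)$, because $\theta$ is locally Lipschitz and $p<1$. Differentiating along the second singular pair shows that each Fréchet subgradient at $X$ has norm at least
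$$\lambda p\,\sigma_2(X)^{p-1}-\|\nabla\theta(X)\|_F\ge1.$$
This proves strict minimality and the KŁ inequality for all Fréchet subgradients near $X^*$. The inequality passes to limiting subgradients by continuity.

(iii) A global minimizer $X$ exists by coercivity. Since $\nabla\theta$ is 1-Lipschitz, $X\in H_\lambda(X-\nabla\theta(X))$. Its nonzero singular values are therefore at least $\sigma_\lambda\ge1$.

Suppose its rank is at least two. The function $a^p+b^p-(a+b)^p$ increases in both variables, so
$$\|X\|_p^p\ge\|X\|_*^p+2-2^p\ge\|X\|_*^p+1-p.$$
The diagonal observations give $\theta(X)\ge(N-\|X\|_*)_+^2/(2N)$. Hence $f_\lambda(X)\ge f_0+nK$, where
$$f_0=\min_{0\le z\le1}\ \tfrac N2(1-z)^2+\lambda(Nz)^p.$$
But a minimizing $z$ gives $f_\lambda(z\mathbf 1_S\mathbf 1_S^\top)\le f_0+nK/2$, a contradiction. So $X$ has rank at most one, and (i) applies. □

### 3.2 A cascade of waiting times

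The mechanism is easiest to see in the model $\dot y_j=y_j(\nu(t)-\ell_j)$, where $\ell_j$ is the total mass of $j$ and its neighbors. For any function $\nu$,
$$\frac{d}{dt}\log\frac{b_i}{a_i}=b_i'+b_{i+1}+b'_{i+1}-a_{i-1}.$$
While $A_{i-1}$ is occupied, the twins $v_i,v_i'$ decay exponentially. After $A_{i-1}$ empties, their relative growth rate is only of the order of their own mass. A wait of length $T$ thus causes a wait of length about $e^{T}$. The next lemma is the rigorous discrete version.

For positive sequences $a_i^k,b_i^k,b_i'^k$ and $\eta>0$, put
$$I_i(k)=\eta\sum_{t<k}(b_i^t+b_i'^t),\qquad J_i(k)=\eta\sum_{t<k}a_i^t,\qquad I_{n+1}=J_0=0.$$

**Lemma 3.3** *Let $C\ge1$ and $0<\eta\le1/40$. Assume $a_i^0\ge K/4$, $b_i^0,b_i'^0\le1$ and $b_i^k,b_i'^k\le2$. Assume also that, for all $i$ and $k$,*
$$C^{-1}e^{-C(I_i(k)+I_{i+1}(k))}\le a_i^k\le C\Big(1+\frac1{\eta k}\Big), \tag{3.3}$$
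$$\log\frac{b_i^k/a_i^k}{b_i^0/a_i^0}\le C\big(I_i(k)+I_{i+1}(k)\big)-C^{-1}J_{i-1}(k), \tag{3.4}$$
$$\log\frac{b_i^k/a_i^k}{b_i^0/a_i^0}\ge C^{-1}\eta\sum_{t<k}b_i'^t-CJ_{i-1}(k), \tag{3.5}$$
*and that (3.4) and (3.5) also hold with $b_i,b_i'$ exchanged. Then the following statements hold.*

(i) *$\sum_ka_i^k<\infty$ for every $i$.*

(ii) *There are $K_0,\alpha>0$ depending only on $C$ such that, if $K\ge K_0$, then $a_j^k\ge\alpha$ whenever $1\le i\le j\le n$ and $\eta k<\operatorname{Tow}(i)$.*

*Proof* (i) Put $R=\max_ia_i^0/\sqrt{b_i^0b_i'^0}$, and suppose $J_{i-1}(\infty)<\infty$. Averaging the two versions of (3.5) gives
$$a_i^k\le\tfrac12Re^{CJ_{i-1}(\infty)}(b_i^k+b_i'^k)\,e^{-I_i(k)/(2C)}.$$
The increments of $I_i$ are at most $1/10$. Therefore
$$\eta\sum_k(b_i^k+b_i'^k)e^{-I_i(k)/(2C)}\le2\int_0^\infty e^{-u/(2C)}du=4C,$$
and
$$J_i(\infty)\le2CR\,e^{CJ_{i-1}(\infty)}. \tag{3.6}$$
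Induction from $J_0=0$ proves (i).

(ii) Set
$$\alpha=C^{-1}e^{-2C},\qquad\kappa=\alpha/C,\qquad C'=88Ce^{2C},\qquad K_0=\lceil4C'/\kappa\rceil.$$
Put $T_0=0$. For $i\ge1$, let $T_i$ be the first $k$ such that $I_j(k)>1$ for some $j\ge i$, with $T_i=\infty$ if there is none. The sequence $T_i$ is nondecreasing. By (3.3),
$$a_j^k\ge\alpha\qquad(j\ge i\ge1,\ k<T_i). \tag{3.7}$$
Consequently $J_j(k)\ge\alpha\eta\min\{k,T_i\}$ for all $j\ge i\ge0$ and all $k$.

Let $j\ge i+1$, $k<T_{i+1}$ and $\eta k\ge1/10$. Then (3.3) gives $a_j^k\le11C$, and (3.4) gives
$$b_j^k+b_j'^k\le\frac{C'}K\exp(-\kappa\eta\min\{k,T_i\}).$$
The indices with $\eta k<1/10$ contribute at most $4(1/10+\eta)\le1/2$ to $I_j$.

If $T_{i+1}$ is finite, choose $j\ge i+1$ with $I_j(T_{i+1})>1$. Summation yields
$$\frac12<\frac{C'}K\Big(\frac1\kappa+\eta T_{i+1}e^{-\kappa\eta T_i}\Big).$$
Since $K\ge4C'/\kappa$, we obtain
$$\kappa\eta T_{i+1}\ge\exp(\kappa\eta T_i).$$
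This also holds when $T_{i+1}=\infty$. As $\kappa\le1$, induction gives $\eta T_i\ge\operatorname{Tow}(i)$. Now apply (3.7). □

### 3.3 Rank invariance and dynamics of Algorithm 1

Let $\mathcal N_j$ consist of $j$ and its neighbors, so that $|\mathcal N_j|\le3K$. When $X^k=x^k(x^k)^\top$ with $x^k>0$, write
$$y_j^k=(x_j^k)^2,\qquad s_k=\|x^k\|^2,\qquad \ell_j^k=\sum_{l\in\mathcal N_j}y_l^k,\qquad e_j^k=\log\frac{x_j^k}{x_j^{k-1}}.$$

An additive error of any fixed size per iteration would destroy (3.4). We therefore need an exact identity in addition to an approximate recursion.

**Lemma 3.4 (Rank invariance)** *Assume (3.1) and an admissible start. Then $X^k=x^k(x^k)^\top$ with $x^k>0$ for all $k$, and*
$$y_j^k\le\frac54,\qquad s_k\ge\frac N{20},\qquad |e_j^k|\le\frac{80\mu+1}{1-\bar\beta}\cdot\frac KN. \tag{3.8}$$
*Moreover, the masses of $y^k$ satisfy the hypotheses of Lemma 3.3 with $\eta=1/N$ and $C=C(p,\mu,\bar\beta)$.*

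*Proof* The first assertion holds at $k=0$, where $e^0=0$. Assume it holds up to $k$. We omit the index $k$ when no confusion can arise.

*Step 1: the next iterate has rank one.* Put
$$\delta=x^k-x^{k-1},\qquad d_j=\delta_j/x_j=1-\exp(-e_j),\qquad\tilde x=x+\beta\delta.$$
Then $Y=\tilde x\tilde x^\top-\beta(1+\beta)\delta\delta^\top$. Entrywise,
$$Y_{jl}=x_jx_l\omega_{jl},\qquad \omega_{jl}=1+\beta d_l+\beta d_j(1-d_l)=1+O(K/N).$$
Thus $G=\tilde x\tilde x^\top+E$ with
$$E=\mu I-\mu P_\Omega(Y)-\beta(1+\beta)\delta\delta^\top.$$
We have $\|\delta\|^2=O(K^2/N)$, and a row-sum bound for $P_\Omega(Y)$ gives $\|E\|_2=O(K)$. Also $\tilde s:=\|\tilde x\|^2=s+O(K)$.

Put $\bar\ell=s^{-1}\sum_jy_j\ell_j$. By standard perturbation bounds for a simple eigenvalue, the largest eigenvalue $\rho$ of $G$ and a corresponding unit eigenvector $u$ satisfy
$$\rho=\tilde s+\frac{\tilde x^\top E\tilde x}{\tilde s}+O\Big(\frac{K^2}N\Big)=\tilde s+\mu(1-\bar\ell)+O\Big(\frac{K^2}N\Big),\qquad \frac{u^\top\tilde x}{\sqrt{\tilde s}}=1-O\Big(\frac{K^2}{N^2}\Big). \tag{3.9}$$
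All other eigenvalues have modulus at most $\|E\|_2$.

By (3.1), $c\sqrt{C_0}\,K\le t_{\lambda_k\mu}=O(\sqrt N)$. For large $C_0$, only $\rho$ survives thresholding. Hence $X^{k+1}=zz^\top$, where
$$z=\sqrt h\,u,\qquad h=\rho-\mu g,\qquad g=\lambda_kph^{p-1}.$$
Lemma 2.1 gives $h\asymp N$, so $g=O(1/C_0)$.

The isolated vertices contribute at most $5/4$ to $\bar\ell$, and the others contribute $O(nK^2/N)$. Therefore
$$\nu_k:=\tfrac12(1+\bar\ell-g)\in[0.45,1.15].$$

*Step 2: an approximate recursion.* Put $r_j=z_j/x_j$, $P=\tilde x^\top z$ and $P'=(x-\delta)^\top z$. Dividing row $j$ of $Gz=\rho z$ by $x_j$ gives the exact equation
$$(\rho-\mu)r_j=P+\beta d_jP'-\mu\sum_{l\in\mathcal N_j}\omega_{jl}r_ly_l. \tag{3.10}$$
By (3.9),
$$P=\tilde s+\tfrac\mu2(1-\bar\ell-g)+O(K^2/N),\qquad P'=P+O(K).$$
Taking the maximum over $j$ in (3.10) gives $\max_j|r_j|=O(1)$. Substituting back gives $r_j=1+O(K/N)$, so $x^{k+1}:=z$ is positive. Substituting once more and taking logarithms, we get
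$$e_j^{k+1}=\beta_ke_j^k+\frac\mu{s_k}(\nu_k-\ell_j^k)+O(K^2/N^2). \tag{3.11}$$
The middle term has modulus at most $80\mu K/N$. This proves the third bound in (3.8) at $k+1$.

*Step 3: closing the induction.* Define
$$\hat y_j^k=y_j^k\exp(2\beta_kW_ke_j^k)=y_j^k(1+O(K/N)),\qquad\eta_k=2\mu W_k/s_k\asymp1/N.$$
By (2.2) and (3.11),
$$\hat y_j^{k+1}=\hat y_j^k\exp\big(\eta_k(\nu_k-\ell_j^k+O(K^2/N))\big). \tag{3.12}$$

Call each clique, and each single vertex of $S$, a *block*. For $j$ in a block $B$ we have $\ell_j=\sum_{l\in B}y_l+L$, where $L$ is the mass of the neighbors outside $B$. Summing (3.12) over $B$ shows that $\sum_{j\in B}\hat y_j^k$ satisfies (2.1) with $\gamma_k=\nu_k+O(K^2/N)\in[\frac25,\frac65]$. The other hypotheses of Lemma 2.3 hold because $\eta_k=O(1/N)$ and block masses are $O(K)$. Each individual $\hat y_j^k$ also satisfies (2.1), with $L=\ell_j-y_j$.

Since $\hat y^0=y^0$, Lemma 2.3(i) gives $\hat y_j^{k+1}\le6/5$, and so $y_j^{k+1}\le5/4$. For isolated vertices with $y_j^0\ge1/4$, Lemma 2.3(ii) gives $y_j^{k+1}\ge1/6$. Thus $s_{k+1}\ge N/18$, and the induction is complete.

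Applying Lemma 2.3(i) and (ii) to the block $A_i$ proves (3.3).

*Step 4: an exact identity.* Subtract the equations (3.10) for two vertices $v,w$, and use $\omega_{vl}-\omega_{wl}=\beta(d_v-d_w)(1-d_l)$. This gives
$$\begin{aligned}(\rho-\mu)(r_v-r_w)={}&\beta(d_v-d_w)\Big(P'-\mu\sum_{l\in\mathcal N_v}(1-d_l)r_ly_l\Big)\\&+\mu\sum_{l\in\mathcal N_w\setminus\mathcal N_v}\omega_{wl}r_ly_l-\mu\sum_{l\in\mathcal N_v\setminus\mathcal N_w}\omega_{wl}r_ly_l.\end{aligned} \tag{3.13}$$
Put $D_k=e_v^k-e_w^k$. By the mean value theorem,
$$r_v-r_w=(1+O(K/N))D_{k+1},\qquad d_v-d_w=(1+O(K/N))D_k.$$

Now take $v=v_i$ and $w\in A_i$. Then $\mathcal N_v\setminus\mathcal N_w=A_{i-1}$ and $\mathcal N_w\setminus\mathcal N_v=\{v_i',v_{i+1},v'_{i+1}\}$, with the last two vertices absent if $i=n$. Hence
$$D_{k+1}=\tilde\beta_kD_k+\frac1N\Big(\pi_k(b_i'^k+b_{i+1}^k+b_{i+1}'^k)-\pi_k'a_{i-1}^k\Big),$$
where $0\le\tilde\beta_k\le(1+\bar\beta)/2$ and $\pi_k,\pi_k'\asymp1$.

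Solve this linear recursion from $D_0=0$. In $\sum_{t=1}^kD_t$, each forcing term with index below $k$ has a weight between $1$ and $2/(1-\bar\beta)$. Also
$$2\sum_{t=1}^kD_t=\log\frac{y_v^k/y_w^k}{y_v^0/y_w^0}.$$
This proves (3.4) and (3.5) with $y_w$ in place of $a_i$. The bounds are the same for every $w\in A_i$. Writing them as bounds on $y_w^k/b_i^k$ and summing over $w$ proves (3.4) and (3.5). The argument for $v_i'$ is identical. □

### 3.4 Convergence rate and iteration lower bound of Algorithm 1

**Theorem 3.5 (R-linear convergence with a tower delay)** *For every $p\in(0,1)$, $\mu>0$ and $\bar\beta\in[0,1)$ there are $K_0,C_0,c>0$ with the following property. Let $K\ge K_0$, assume (3.1), and run Algorithm 1 from an admissible start. Then the following statements hold.*

(i) [R-linear convergence] *Every iterate has rank one, and $\|X^k-X^*\|_F\le\kappa_1e^{-ck/N}$ for some finite $\kappa_1$ depending on the run.*

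(ii) [Regular limit] *$X^*$ is a strict local minimizer of $f_\lambda$ with KŁ exponent $1/2$. It is a global minimizer if $\lambda\ge nK/(1-p)$.*

(iii) [Tower lower bound] *For $1\le i\le n$ and all $k<N\operatorname{Tow}(i)$,*
$$f_\lambda(X^k)-f_\lambda(X^*)\ge c\,(n-i+1),\qquad\|X^k-X^*\|_F^2\ge c\,N(n-i+1).$$

*Proof* (i) Lemmas 3.4 and 3.3(i) give rank one and $a_i^k\to0$. By Lemma 2.3(iii) and (3.12), $y_v^k\in[1/6,5/4]$ for all $v\in S$ and all large $k$.

For distinct $v,w\in S$, let $q_k=\log(x_v^k/x_w^k)$ and $D_k=q_k-q_{k-1}$. In the second line of (3.13), the terms not indexed by clique vertices add up to $\mu$ times
$$\omega_{ww}r_wy_w-\omega_{wv}r_vy_v=\omega_{ww}r_w(y_w-y_v)+O(|D_k|+|D_{k+1}|).$$
Thus, for large $k$,
$$|D_{k+1}-\beta_kD_k+\gamma_kq_k|\le O(K/N)(|D_k|+|D_{k+1}|)+O\Big(\sum_ia_i^k\Big),\qquad\gamma_k\asymp1/N. \tag{3.14}$$
For large $C_0$, Lemma 2.4 applies and shows that
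$$\zeta_k:=\max_{v,w\in S}\Big|\log\frac{x_v^k}{x_w^k}\Big|+\Big(\sum_ia_i^k\Big)^{1/2}\longrightarrow0.$$

Put $u^*=\mathbf 1_S/\sqrt{|S|}$, and let $O_N(\cdot)$ allow dependence on $N$. Then $X^k=s_ku^*(u^*)^\top+O_N(\zeta_k)$. Since $S$ is independent, the largest eigenvalue of $G^k$ is
$$\bar s_k+\mu-\mu\bar s_k/|S|+O_N(\zeta_k+\zeta_{k-1}),\qquad\bar s_k=s_k+\beta_k(s_k-s_{k-1}).$$
For large $k$ it also equals $s_{k+1}+\mu\lambda ps_{k+1}^{p-1}$.

Now set $q_k=s_k-s^*$ and again $D_k=q_k-q_{k-1}$. Recall that $1-s^*/|S|=\lambda p(s^*)^{p-1}$. On $[N/20,5N/4]$, the derivative of $\lambda ps^{p-1}$ is $O(1/(C_0N))$. Therefore
$$|D_{k+1}-\beta_kD_k+\gamma_kq_k|\le O(1/N)(|D_k|+|D_{k+1}|)+O_N(\zeta_k+\zeta_{k-1}),\qquad\gamma_k\asymp1/N. \tag{3.15}$$
Lemma 2.4 gives $s_k\to s^*$, and hence $X^k\to X^*$.

It follows that $\nu_k\to y^*$, whereas $\lim_k\ell_j^k\ge2y^*$ for every clique vertex $j$. By (3.12), each $a_i^k$ is bounded by a constant multiple of $e^{-ck/N}$, with the multiple depending on the run. Applying the second part of Lemma 2.4 to (3.14), and then to (3.15), proves (i) after decreasing $c$.

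(ii) This is Proposition 3.2(ii) and (iii).

(iii) Lemmas 3.4 and 3.3(ii) give $a_j^k\ge\alpha$ for $j\ge i$. The first inequality follows from Proposition 3.2(i). The rows of $X^*$ indexed by clique vertices vanish, so
$$\|X^k-X^*\|_F^2\ge s_k\sum_ja_j^k\ge\frac{\alpha N}{20}(n-i+1).\qquad\square$$

**Corollary 3.6** *Fix $p,\mu,\bar\beta$, let $N$ be sufficiently large, and keep $\lambda_k=\lambda$.*

(i) *For a suitable constant $\lambda$, there is an $N\times N$ problem (1.1) with 0–1 data on which Algorithm 1, started from the all-ones matrix, converges R-linearly to $X^*$ but has $\|X^k-X^*\|_F\ge c\|X^*\|_F$ for $\operatorname{Tow}(\Omega(N))$ iterations.*

(ii) *For $\lambda=N^{1-p}/C_0$, there is a problem of the same kind on which it converges R-linearly to a global minimizer, but has objective gap at least $c$ for $\operatorname{Tow}(\Omega(N^{1-p}))$ iterations.*

(iii) *Statement (ii) holds with height $\Omega(N^{1-p}/\log N)$, with probability at least $1-2/N$, when $X^0=x^0(x^0)^\top$ and the $x_j^0$ are independent and uniform on $[-1,1]$.*

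*Proof* For (i), take $K=K_0$, $\lambda=C_0K^2$ and $n=\lfloor N/(C_0K^2)\rfloor$. Use Theorem 3.5(iii) with $i=\lceil n/2\rceil$, together with $\|X^*\|_F\le N$.

For (ii), take $K=K_0$ and $n=\lfloor(1-p)\lambda/K\rfloor$, and use $i=n$. In both cases (3.1) holds for large $N$.

For (iii), make the same choice as in (ii) with $K=\lceil144\log N\rceil$. By Hoeffding's inequality, the start fails to be admissible with probability at most $ne^{-K/72}+e^{-N/40}\le2/N$. □

**Remark 3.7** For $K=K_0$ and the all-ones start, iterating (3.6) shows that some $a_i^k$ is at least $\alpha$ in at most $N\operatorname{Tow}(n+O(1))$ iterations. The height of the tower therefore describes the emptying of the cliques up to an additive constant.

Theorem 3.5 is consistent with polynomial bounds for finding a small step. Under the parameter conditions of [18], summing the descent inequality in [18, Lemma 3.2] gives
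$$\sum_k\|X^{k+1}-X^k\|_F^2\le C_2\big(f_\lambda(X^0)-\min f_\lambda\big), \tag{3.16}$$
where $C_2$ depends only on the algorithm parameters. A stopping test on the step length, with inverse polynomial tolerance, therefore fires after polynomially many iterations. On our problems it fires long before the iterates approach their limit.

### 3.5 Gradient descent on the factorized problem

Take the same graph without isolated vertices, so that $N=n(K+2)$. Consider the quartic polynomial
$$F(x)=\tfrac14\|P_\Omega(xx^\top-I)\|_F^2.$$

**Theorem 3.8** *Every local minimizer of $F$ is global. There are absolute constants $K_1,C_1,c>0$ such that the following holds for $K\ge K_1$ and $0<\eta\le1/(C_1K^2)$. From any $x^0$ satisfying (3.2), the iteration $x^{k+1}=x^k-\eta\nabla F(x^k)$ converges R-linearly to a global minimizer, and*
$$F(x^k)-\min F\ge c\,(n-i+1)\qquad\text{for }1\le i\le n,\ \ k<\operatorname{Tow}(i)/\eta.$$

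*Proof* We have $F(x)=Q(y)/2$ with $y_j=x_j^2$, and a local minimizer of $F$ gives a local minimizer of $Q$ on $\mathbb R_+^N$. If some $a_i>0$, apply Lemma 3.1 with small $t$ to the first such $i$. This contradicts local minimality. Hence $y$ vanishes outside $S$, and then $y=\mathbf 1_S$. All local minimizers thus have the same value, which is the minimum by coercivity.

Assume $x^0>0$ by symmetry. The iteration is $x_j^{k+1}=r_jx_j^k$ with $r_j=1+\eta(1-\ell_j^k)$. While $y^k\le6/5$, we have $r_j\in[1/2,2]$ and
$$2\log r_j=2\eta\big(1-\ell_j^k+O(\eta K^2)\big).$$
For large $C_1$, each coordinate and each block mass satisfies (2.1) with $\eta_k=2\eta$. Lemma 2.3 then gives $y^k\le6/5$ for all $k$, as well as (3.3).

For $v=v_i$ and $w\in A_i$, the mean value theorem gives
$$\log(r_v/r_w)=\eta\,(b_i'^k+b_{i+1}^k+b_{i+1}'^k-a_{i-1}^k)/\tilde r,\qquad\tilde r\in[1/2,2].$$
The same holds with the twins exchanged. This proves (3.4) and (3.5), so Lemma 3.3 applies. Lemma 3.1 gives $F-\min F\ge\frac18\sum a_i^2$, and the lower bound follows.

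Also $a_i^k\to0$. For $v\in S$, Lemma 2.3(iii) bounds $x_v^k$ away from zero, and
$$1-x_v^{k+1}=\big(1-\eta x_v^k(1+x_v^k)\big)(1-x_v^k)+o(1).$$
Thus $x^k\to\mathbf 1_S$. The Hessian of $F$ there is diagonal with entries in $\{1,2,3\}$, so the convergence is R-linear. □

## 4 KŁ exponent of problem (1.1)

Section 3 concerns the delay when the exponent at the limit is $1/2$. We now show that, on other problems, the exponent itself is exponentially close to one. Constants in this section may depend on $n$.

**Theorem 4.1** *Let $0<p<1$, $n\ge2$ and $N=3(n+1)$. There is an $N\times N$ problem (1.1) with an isolated global minimizer $X^*$ of rank three such that the following statements hold.*

(i) *Every KŁ exponent of $f_\lambda$ at $X^*$ is at least $1-2^{-N/3}$.*

(ii) *For all small $t>0$ there is a start at distance $\asymp t$ from $X^*$ from which Algorithm 1, under the parameter conditions of [18], needs $\Omega(t^{2-2^{N/3}})$ iterations to halve that distance.*

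*Proof* *Step 1: diagonal observations.* Put $m=n+1$ and $d=1+\lambda pm^{p-1}$. Choose $\lambda$ so small that $z=1$ is the unique minimizer on $[0,\infty)$ of
$$\chi(z)=\tfrac m2(z-d)^2+\lambda(mz)^p.$$
This is possible because $\chi'(1)=0$ and, for small $\lambda$, all minimizers lie near $1$, where $\chi$ is strictly convex.

Divide $X$ into $3\times3$ blocks $X_{ab}$, $0\le a,b\le n$. Observe every diagonal block, with value $dI_3$. Put $z_j=m^{-1}\sum_a\sigma_j(X_{aa})$, with $z_j=0$ for $j>3$.

Let $X_{(r)}$ be a best rank-$r$ approximation of $X$. The pinching inequality and the Eckart-Young-Mirsky theorem give
$$\sum_{j>r}\sigma_j(X)=\|X-X_{(r)}\|_*\ge\sum_a\|(X-X_{(r)})_{aa}\|_*\ge m\sum_{j>r}z_j.$$
In particular, $\sigma_j:=\sigma_j(X)=0$ implies $z_j=0$. For $\sigma_j>0$, concavity gives
$$(mz_j)^p\le\sigma_j^p+p\sigma_j^{p-1}(mz_j-\sigma_j).$$
The weights $\sigma_j^{p-1}$ are positive and nondecreasing in $j$. Summation by parts therefore yields $\|X\|_p^p\ge\sum_j(mz_j)^p$, with equality only if $\sigma_j=mz_j$ for all $j$. Also
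$$\sum_a\|X_{aa}-dI_3\|_F^2\ge\sum_a\sum_{j=1}^3(\sigma_j(X_{aa})-d)^2\ge m\sum_{j=1}^3(z_j-d)^2.$$
Hence $f_\lambda(X)\ge3\chi(1)$, whatever further entries are observed.

Equality forces $X_{aa}=I_3$ and singular values $(m,m,m,0,\dots,0)$. Then $\operatorname{tr}X=\|X\|_*$, so $X$ is positive semidefinite of rank three. Thus
$$X_{ab}=O_a^\top O_b\quad\text{with orthogonal }O_a\in\mathbb R^{3\times3}. \tag{4.1}$$
Conversely, for a matrix (4.1), the difference $f_\lambda(X)-3\chi(1)$ is half the sum of the squared residuals of the further observations.

*Step 2: further observations.* Define orthogonal matrices $R_i=(u_i,v_i,w_i)$ by $R_1=I_3$ and
$$u_{i+1}=\tfrac15(3v_i-4w_i),\qquad v_{i+1}=u_i,\qquad w_{i+1}=\tfrac15(4v_i+3w_i).$$
Put $R_0=R_n$ and $X^*_{ab}=R_a^\top R_b$. Observe the following entries, with their values in $X^*$:

- the second column of each block $(0,i)$, $1\le i\le n$;
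- the $(3,3)$ entry of each block $(i,i+1)$, $1\le i<n$;
- the $(3,3)$ entry of block $(0,n)$.

Then $X^*$ is a global minimizer.

Consider a matrix (4.1) near $X^*$, normalized by $O_0=R_0$. The first group of observations is matched exactly when each $O_i$ is a rotation of $R_i$ about $v_i$. Write its third column as $w_i\cos t_i+u_i\sin t_i$ with $t_i$ small. The other two groups then read
$$\cos t_i\,(3\cos t_{i+1}-4\sin t_{i+1})=3\quad(1\le i<n),\qquad\cos t_n=1. \tag{4.2}$$
These equations successively force $t_n=\dots=t_1=0$. Hence $X^*$ is isolated among the global minimizers.

Omit the last equation of (4.2) and put $t_1=t$. The implicit function theorem gives $t_{i+1}=-\frac38t_i^2(1+o(1))$. We obtain a curve $X(t)$ with
$$\|X(t)-X^*\|_F\asymp t,\qquad f_\lambda(X(t))-f_\lambda(X^*)=\tfrac12(1-\cos t_n)^2\asymp t^{2^{n+1}}. \tag{4.3}$$

*Step 3: conclusions.* Suppose $\vartheta$ is a KŁ exponent at $X^*$. For a suitable constant $C$, the function $\Psi=C(f_\lambda-f_\lambda(X^*))^{1-\vartheta}$ satisfies $\operatorname{dist}(0,\partial\Psi)\ge1$ in a punctured neighborhood of $X^*$.

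We claim that $\Psi(X)\ge\frac12\|X-X^*\|_F$ near $X^*$. Otherwise Ekeland's principle [14] gives a point $X'$ with $\|X'-X\|_F\le\frac34\|X-X^*\|_F$ that minimizes $\Psi+\frac23\|\cdot-X'\|_F$. Then $X'\ne X^*$ and $\operatorname{dist}(0,\partial\Psi(X'))\le\frac23$, a contradiction.

The claim and (4.3) give $2^{n+1}(1-\vartheta)\le1$, which is (i).

For (ii), start at $X(t)$. By (3.16), (4.3) and the Cauchy-Schwarz inequality, $\|X^k-X^0\|_F^2=O(kt^{2^{n+1}})$. Moving a distance $\asymp t$ therefore requires $k=\Omega(t^{2-2^{n+1}})$. □

## 5 Conclusion

We have shown that the R-linear convergence of the fixed point algorithm with extrapolation carries no elementary iteration bound. On completion problems with 0–1 data and a suitable regularization parameter, the iterates can keep rank one, converge to a global minimizer with KŁ exponent $1/2$, and still need a tower of exponentials of iterations to approach it. Small-step gradient descent on a quartic without spurious local minimizers behaves in the same way. On other completion problems, the KŁ exponent at a global minimizer is exponentially close to one.

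These are worst-case results for specially chosen data in exact arithmetic. The tower bound for FPe assumes exact SVDs, admissible symmetric rank-one starts, extrapolation coefficients bounded away from one, and regularization parameters in the range (3.1). We do not prove it for the start $P_\Omega(M)$, for randomized approximate SVDs, or for perturbed data.
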